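# Personalised Differential Privacy: Splitting the Bill for Submodular Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalised differential privacy gives each individual a budget and withdraws her data when it runs out. The ProPer system of Ebadi, Sands and Schneider charges her for the influence she could have on any database, as do later individual privacy filters. If a thousand people support one record of a duplicate-free table, each pays in full.

We show that they can share the cost. Our system, CoPer, accepts any transformation whose change is bounded by the growth of a submodular function of the population. This includes ProPer's transformations, duplicate elimination and capped counts. For this class we prove ProPer's guarantee unchanged: pure personalised privacy for all traces, with adaptive queries and a growing database. Primitive queries must accept weighted tables. Any $\varepsilon$-differentially private query can be adapted to do so, with $\varepsilon$ replaced by at most $\varepsilon+\varepsilon^2/4$.

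For noisy counts of monotone tables of submodular size, the accounting is exactly optimal. On every database and after every query, no equally private way of dropping records can guarantee a larger $\varepsilon$-weighted number of retained records, even if it knows the queries in advance. We also show that our privacy and losslessness guarantees cannot both extend to any larger class of monotone tables. A version for Gaussian noise shares costs in the same way, at a factor of three in the Rényi budget.

**Keywords** differential privacy, individual accounting, provenance, submodularity

## 1. Introduction

Differential privacy [4] limits how much one person's data can affect the distribution of an answer. An interactive system must enforce this limit over all the answers it gives. PINQ [16] does so with one global budget. ProPer [5] keeps a budget for each person.

**ProPer-style Personal Budgets** In ProPer every derived record comes from at most one individual. A query with parameter $\varepsilon$ costs her $\varepsilon$ for each such record, and her records are silently omitted if she cannot pay. The main result of [5], Theorem 5.2, says that adding an individual $r$ changes the probability of any trace by a factor of at most $e^{\mathscr E(r)}$, where $\mathscr E(r)$ is her budget.

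Later filters improve the way charges add up [8, 14, 15]. They retain one feature of ProPer: a person's charge depends only on her own record and the public history. We call this *stand-alone charging*.

**Limitations of Stand-alone Charging** Suppose an analyst counts the distinct sites in a browsing log. A site with a thousand visitors adds one to the count, and removing any one visitor changes nothing. Yet each visitor pays at least $\varepsilon$. After a few such queries they have all been dropped.

It is tempting to divide the charge among them. But then Alice's presence changes Bob's balance, which changes when Bob is dropped, which changes Carol's charges. The proof in [5] relies on every balance except Alice's being the same with and without her. Feldman and Zrnic [8] likewise note that their filter needs the worst case over databases, rather than the loss on the actual database.

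**Budgets for Coalitions** CoPer (**Co**alitions for **Per**sonalised privacy) never fixes who pays what. It drops a group when the group's joint influence on all queries so far would exceed its joint budget. We assume that each query comes with a submodular bound on influence, called a *gauge* (§3), and that primitives accept weighted tables (§2). After defining the system (§4) we prove the following.

- **Privacy.** The bound $e^{\mathscr E(r)}$ holds for all traces (Theorem 5.1). Starting with ProPer's own rule gives a system that contains Theorem 5.2 of [5] as a special case (Corollary 5.6).
- **Optimality.** For noisy counts of monotone tables of submodular size, CoPer retains the largest weighted number of records that any private filter can guarantee (Theorem 6.2). With $n$ individuals it can answer $n$ queries without loss where stand-alone charging answers one (§6.2).
- **Gaussian noise.** Under a quadratic form of the gauge condition, sharing also works for Rényi privacy (Theorem 6.3). This loses a factor of three against [8] on linear queries, and can gain a factor of $n/3$ on others.
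- **A converse.** If a monotone table of non-submodular size is allowed alongside selections, no private filter avoids loss whenever all coalitions are within budget (Theorem 6.4).

In particular, we do not handle general joins. Related work is discussed in §7.

## 2. Personalised Differential Privacy

A *table* is a finitely supported function $X:\mathrm{Rec}\to\mathbb N$, giving the multiplicity of each record. A *weighted table* may take values in $[0,\infty)$. Tables are ordered pointwise and carry the norm $\|X\|=\sum_v|X(v)|$.

A *population* is a finite set of records, called individuals. We write $A+r$ for $A\cup\{r\}$. Fix budgets $\mathscr E:\mathrm{Rec}\to[0,\infty)$ and put $\mathscr E(S)=\sum_{r\in S}\mathscr E(r)$. Outside §6.4, answers range over countable sets.

**Definition 2.1** ([5])**.** *A randomised function $M$ of populations is $\mathscr E$-differentially private if, for all $A$, $r$ and $v$, the probabilities $\Pr[M(A)=v]$ and $\Pr[M(A+r)=v]$ are within a factor $e^{\mathscr E(r)}$ of each other.*

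Iterating gives *group privacy*: for $A\subseteq D$, the probabilities of any event under $A$ and under $D$ are within a factor $e^{\mathscr E(D\setminus A)}$.

**Definition 2.2.** *A* primitive of price $\pi>0$ *is a randomised function $Q$ on a convex subset of a normed space such that, for all $x$, $y$ and $v$,*
$$\Pr[Q(x)=v]\le e^{\pi\|x-y\|}\Pr[Q(y)=v].$$

On weighted tables this is the notion used by wPINQ [18]. For example, let $\mathsf{Count}_\varepsilon(X)=\lfloor\|X\|+Z\rfloor$, where $Z$ is Laplace noise of scale $1/\varepsilon$. This has price $\varepsilon$. Other queries can be reused as black boxes.

**Lemma 2.3.** *For $\varepsilon>0$, every $\varepsilon$-differentially private query on tables extends to a primitive on weighted tables of price*
$$\hat\varepsilon=2\ln\frac{1+e^\varepsilon}{2}\le\varepsilon+\frac{\varepsilon^2}{4}.$$

*Proof.* Define $p(u)=(e^{\hat\varepsilon u}-1)/(e^\varepsilon-1)$ on $[0,\frac12]$, so that $p(\frac12)=\frac12$, and put $p(u)=1-p(1-u)$ on $[\frac12,1]$. Independently round each weight $m+u$, with $m\in\mathbb N$ and $0\le u<1$, up with probability $p(u)$ and down otherwise. Then run the query.

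Fix an answer and all weights but one. The answer has probability $(1-p)a+pb$, where $a$ and $b$ are its probabilities at weights $m$ and $m+1$. Either both vanish or $\lambda=b/a\in[e^{-\varepsilon},e^\varepsilon]$. In the latter case the logarithmic derivative in $u$ is
$$p'(u)\cdot\frac{\lambda-1}{1+p(\lambda-1)}.$$
The fraction increases with $\lambda$. Its absolute values at $\lambda=e^{-\varepsilon}$ and $\lambda=e^{\varepsilon}$ are
$$\frac{e^\varepsilon-1}{1+(1-p)(e^\varepsilon-1)}\quad\text{and}\quad\frac{e^\varepsilon-1}{1+p(e^\varepsilon-1)}.$$
For $u\le\frac12$ the second is the larger, and multiplying it by $p'(u)$ gives $\hat\varepsilon$. For $u\ge\frac12$, exchange $a$ and $b$. Changing the weights one at a time establishes the price. Finally, $\hat\varepsilon=\varepsilon+2\ln\cosh(\varepsilon/2)\le\varepsilon+\varepsilon^2/4$. □

## 3. Shared Sensitivity

A set function $g$ is *monotone* if $A\subseteq B$ implies $g(A)\le g(B)$. It is *submodular* if
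$$g(A\cup B)+g(A\cap B)\le g(A)+g(B).$$
Equivalently, $g(A+r)-g(A)$ does not increase as $A$ grows among sets that omit $r$.

**Definition 3.1** (Views and Gauges)**.** *A* view *over a population $D$ is a function $F$ from subsets of $D$ to a normed space. A* gauge *for $F$ is a submodular function $g$ such that*
$$\|F(B)-F(A)\|\le g(B)-g(A)\qquad\text{whenever }A\subseteq B\subseteq D.$$
*A table-valued view is* submodular *if it is monotone and its size $A\mapsto\|F(A)\|$ is submodular.*

A view records what a computation would have produced from each subpopulation. It takes the place of provenance. Every gauge is monotone. The size of a submodular view is a gauge for it, with equality in the definition.

**Relational Terms** A transformation $H$ is *union-preserving* if $H(X\uplus Y)=H(X)\uplus H(Y)$, where $\uplus$ adds multiplicities. These are the transformations of ProPer. For a public function $c:\mathrm{Rec}\to\mathbb N$, let $\mathsf{cap}_c(X)(v)=\min(X(v),c(v))$. Thus $\mathsf{cap}_1$ eliminates duplicates.

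**Proposition 3.2.** *Let $I$ range over input batches, read as the views $A\mapsto A\cap I$. Let $X$ range over literal tables and $H$ over union-preserving transformations. Every term of the grammar*
$$V::=I\mid X\mid V\uplus V\mid H(V)\mid\mathsf{cap}_c(V)$$
*denotes a submodular view.*

*Proof.* We show by induction that the multiplicity of each record is a monotone submodular function of $A$. This is clear for $I$ and $X$. Both $\uplus$ and $H$ form non-negative linear combinations of multiplicities. If $f$ is monotone and submodular, adding $r$ to $A$ increases $\min(f,c)$ by
$$\min\big(f(A+r)-f(A),\ \max(c-f(A),0)\big).$$
This is non-negative and does not increase with $A$. □

**Sensitivity Composition** Suppose that $F_j$ has gauge $g_j$ and that
$$\|H(x_1,\dots,x_k)-H(y_1,\dots,y_k)\|\le\sum_jc_j\|x_j-y_j\|$$
with $c_j\ge0$. Then $\sum_jc_jg_j$ is a gauge for $H(F_1,\dots,F_k)$. This covers every transformation of bounded sensitivity, including the difference of two private tables.

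For instance, the set of keys that occur at least $c\ge1$ times in $V$ is a function of $\mathsf{cap}_c(V)$ with sensitivity one. Each key then contributes at most $c$ to the gauge, however many people hold it. Grouping by a key that is not known in advance is the limitation discussed in §6.4 of [5].

**Views other than Tables** Let individual $r$ hold a unit vector $x_r\in\mathbb R^d$, and let $C_A=\mathrm{Id}+\sum_{r\in A}x_rx_r^\top$. For $r\notin A$, put $\ell=x_r^\top C_A^{-1}x_r$, which decreases as $A$ grows. Adding $r$ increases $\ln\det C_A$ by $\ln(1+\ell)$. By the Sherman–Morrison formula, it changes $C_A^{-1}$ by at most $\ell/(1+\ell)\le\ln(1+\ell)$ in Frobenius norm.

So $\ln\det C_A$ is a gauge for $C_A^{-1}$. On $n$ individuals it is at most $d\ln(1+n/d)$, whereas the stand-alone sensitivities sum to $n/2$.

**Per-instance Losses** Suppose a mechanism $M$ has finite range, and its log-probabilities on $A\subseteq B$ differ by at most $g(B)-g(A)$ for a submodular $g$. Let $F(A)$ be the vector of these log-probabilities on their common support, with the maximum norm. Then $g$ is a gauge for $F$. The exponential mechanism [17], which maps $x$ to $v$ with probability proportional to $e^{x_v}$, has price 2 and reproduces $M(A)$ from $F(A)$. Such mechanisms therefore fit our framework when their probabilities can be computed.

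## 4. CoPer: Coalitions for Personalised Privacy

### 4.1 Overview of CoPer

The system keeps a secret *ledger* $G$, the sum of the gauges of past queries weighted by their prices. On population $D$, a coalition $S$ is responsible for the amount $G(D)-G(D\setminus S)$. Nobody is dropped while every coalition can cover its responsibility.

A new query is added to the ledger gradually, and coalitions leave as they run out. The primitive is then applied to the average of the views of the populations that were active during this process.

### 4.2 Preliminary Definitions and Notation

**Definition 4.1.** *For a monotone submodular $G$, let*
$$\Phi(G,D)=\min_{A\subseteq D}\big(G(A)+\mathscr E(D\setminus A)\big).$$
*The* active set $\mathsf{act}(G,D)$ *is the largest $A$ attaining this minimum. We call $D$* solvent *for $G$ if*
$$G(D)-G(D\setminus S)\le\mathscr E(S)\qquad\text{for all }S\subseteq D.$$

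The function being minimised is submodular, so the union of two minimisers is a minimiser. Hence the active set exists. Solvency says exactly that $\mathsf{act}(G,D)=D$.

When $G(\emptyset)=0$, a theorem of Edmonds [6] identifies $\Phi(G,D)$ with the largest total that can be collected if nobody exceeds her budget and no set $A$ pays more than $G(A)$. We use this only as intuition.

### 4.3 The System Model

**Client Program Model** As in [5], the client is a deterministic labelled transition system. Its state determines its next request: a silent step, an input, an assignment or a query. Its next state may depend on the answer to a query, but not on the contents of an input.

**Configuration Semantics** A configuration consists of the client's state, the population $D$ input so far, the ledger $G$, and an environment. The environment maps each variable to a pair $(F,g)$ of functions on subsets of $D$. Initially $D=\emptyset$, $G=0$, and each variable holds the empty table with gauge zero. There are four rules.

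**[Silent]** Only the client's state changes. The label is $\tau$.

**[Input]** For $tv:=\mathsf{input}$, any finite set $I$ disjoint from $D$ may arrive, and the label is $I$. Each stored set function $f$, including $G$, is extended by $f(A)=f(A\cap D)$. The variable $tv$ receives the view $A\mapsto A\cap I$ with gauge $|A\cap I|$. Then $D$ becomes $D\cup I$.

**[Assign]** For $tv:=\mathit{op}(tv_1,\dots,tv_k)$, the new pair $(F(A),g(A))$ is the fixed function $\mathit{op}$ of the pairs $(F_j(A),g_j(A))$, for each $A$ separately. The label is $\tau$.

**[Query]** For a primitive $Q$ of price $\pi$ and a variable holding $(F,g)$, let
$$L=\int_0^1F\big(\mathsf{act}(G+u\pi g,\,D)\big)\,du.\tag{1}$$
The label is an answer $v$, with probability $\Pr[Q(L)=v]$. The ledger becomes $G+\pi g$.

The first three rules have probability one. By Proposition 5.2 below, the active set in (1) shrinks as $u$ grows. So $L$ is a finite convex combination of values of $F$.

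A client is *well-formed* if, at each query in every run, $g$ is a gauge for $F$ and $F$ takes values in the domain of $Q$. Proposition 3.2 and sensitivity composition give a syntactic way to ensure this.

### 4.4 Trace Semantics

A *trace* is a finite sequence of labels whose input batches are pairwise disjoint. It determines at most one run, in which steps of probability zero are allowed. We write $\Pr(\sigma)$ for the product of the probabilities along the run of $\sigma$, or zero if there is no run. For a fixed sequence of input batches, this gives a distribution on the traces of each length.

## 5. CoPer Provides $\mathscr E$-Differential Privacy

Write $\sigma\overset r\sim\sigma'$ if one trace is obtained from the other by adding $r$ to one input batch.

**Theorem 5.1** (Privacy for all traces with shared costs)**.** *For every well-formed client, if $\sigma\overset r\sim\sigma'$ then*
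$$\Pr(\sigma)\le e^{\mathscr E(r)}\Pr(\sigma').$$

Adding $r$ may change the times at which many other people are dropped. We show that these changes all go in one direction, so that their total effect is bounded by a single difference of values of $\Phi$. The first step is an instance of Topkis's monotonicity theorem [22].

**Proposition 5.2.** *Let $D\subseteq D'$. Let $G$ and $G'$ be monotone submodular functions on subsets of $D'$, with $G-G'$ monotone. Then $\mathsf{act}(G,D)\subseteq\mathsf{act}(G',D')$.*

*Proof.* Call the two sets $X$ and $Y$. They are the largest minimisers of $h=G-\mathscr E$ on subsets of $D$ and of $h'=G'-\mathscr E$ on subsets of $D'$. We have
$$\begin{aligned}
h'(X\cup Y)-h'(Y)&\le h'(X)-h'(X\cap Y)&&\text{(submodularity)}\\
&\le h(X)-h(X\cap Y)&&(h-h'\text{ is monotone})\\
&\le0&&(X\text{ minimises }h).
\end{aligned}$$
So $X\cup Y$ minimises $h'$, and hence $X\subseteq Y$. □

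**Proposition 5.3.** *Let $r\notin D$, and let $G$ be monotone and submodular on subsets of $D+r$. Then*
$$0\le\Phi(G,D+r)-\Phi(G,D)\le\mathscr E(r),$$
*with equality on the right if $r\notin\mathsf{act}(G,D+r)$.*

*Proof.* For the upper bound, use $\mathsf{act}(G,D)$ as a candidate in the minimum for $D+r$. For the rest, let $Y=\mathsf{act}(G,D+r)$. Then
$$\Phi(G,D)\le G(Y\cap D)+\mathscr E(D\setminus Y)\le G(Y)+\mathscr E(D\setminus Y).$$
The last expression equals $\Phi(G,D+r)$ if $r\in Y$, and $\Phi(G,D+r)-\mathscr E(r)$ otherwise. □

**Proposition 5.4.** *For monotone submodular $G$ and $g$,*
$$\Phi(G+g,D)-\Phi(G,D)=\int_0^1g\big(\mathsf{act}(G+ug,D)\big)\,du.$$

*Proof.* The function $u\mapsto\Phi(G+ug,D)$ is a minimum of finitely many affine functions, so it is continuous and piecewise affine. At any interior point where it is differentiable, the line of the active set $A$ touches it from above. Its derivative there is therefore $g(A)$. □

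The theorem follows from Proposition 5.3 and a more precise statement.

**Lemma 5.5.** *Let $\sigma$ have a run of a well-formed client with final population $D$, and let the trace $\sigma'$ add $r$ to one of its batches. Then $\sigma'$ has a run with the same primitives. Let $\pi_t$ be their prices, $L_t$ and $L'_t$ their arguments in the two runs, and $G$ the final ledger of $\sigma'$. Then*
$$\sum_t\pi_t\|L'_t-L_t\|\le\Phi(G,D+r)-\Phi(G,D),\tag{2}$$
*and $\Pr(\sigma)$ and $\Pr(\sigma')$ are within a factor $e^{\Phi(G,D+r)-\Phi(G,D)}$ of each other. Equality holds in (2) if all queried views are submodular and gauged by their sizes.*

Appendix A contains the proof. In the equality case, Proposition 5.3 shows that a dropped individual's influence on the delivered tables is exactly her budget.

ProPer's own rule runs black-box queries without the overhead of Lemma 2.3. We can keep it for programs that do not need sharing.

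**Corollary 5.6.** *Maintain views and gauges throughout, but use ProPer's query rule until the client first leaves ProPer's language. From then on use (1), with ledger initially zero and the remaining balances $B$ as budgets, where $B(r)=\mathscr E(r)$ for individuals not yet input. This system also satisfies Theorem 5.1.*

*Proof.* The switch, if any, happens at the same step in both runs. Lemma 5.8 of [5] states that, on traces differing in $r$, ProPer's balances agree except at $r$, and the trace probabilities are within a factor $e^{\mathscr E(r)-B(r)}$. Apply it to the prefixes before the switch. If $r$ has not yet arrived, these prefixes are identical. The proof of Lemma 5.5, with budgets $B$, bounds the factor from the remaining queries by $e^{B(r)}$. □

## 6. Utility and Optimality

### 6.1 What CoPer Delivers

Let a run have population $D$ and queries with views $F_j$, gauges $g_j$ and prices $\pi_j$. Extend earlier functions to $D$ as in [Input], and put $G_t=\sum_{j\le t}\pi_jg_j$. Step 2 of Appendix A shows that (1) may be evaluated over this final $D$.

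**Proposition 6.1.** *For a well-formed client the following hold.*

*(i) If $D$ is solvent for $G_t$, then $L_j=F_j(D)$ for all $j\le t$.*

*(ii) An individual $r\in D$ with $G_t(\{r\})-G_t(\emptyset)\le\mathscr E(r)$ is active throughout the first $t$ queries.*

*(iii) If the views are submodular and gauged by their sizes, then $L_j\le F_j(D)$ and*
$$\sum_{j\le t}\pi_j\|L_j\|=\Phi(G_t,D).$$

*Proof.* If $G'$ is any intermediate ledger in the first $t$ queries, then $G_t-G'$ is monotone. By Proposition 5.2, $\mathsf{act}(G',D)$ contains both $\mathsf{act}(G_t,D)$ and $\mathsf{act}(G_t,\{r\})$. This gives (i) and (ii).

In (iii), $L_j$ is an average of sub-tables of $F_j(D)$, and its norm is the average of their sizes. Proposition 5.4 gives $\pi_j\|L_j\|=\Phi(G_j,D)-\Phi(G_{j-1},D)$. Sum this, using $\Phi(0,D)=0$. □

By (ii), sharing never causes the loss of someone who could have paid her stand-alone gauge costs.

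### 6.2 Example

Take $n$ individuals, each with budget $\varepsilon$, and sets $W_1\supset\dots\supset W_n$ with $|W_j|=n-j+1$. Query $j$ selects $W_j$, maps its members to one key, eliminates duplicates and applies $\mathsf{Count}_\varepsilon$. Many disjoint copies can be placed in the same queries to make the counts large compared with the noise.

With stand-alone charging, the first query exhausts everybody. In CoPer, a coalition $S$ is responsible for $\varepsilon$ times the number of sets $W_j$ that it contains. This is at most $\varepsilon|S|$, so all $n$ queries are answered without loss.

It matters that shares are never fixed. Suppose a deterministic scheme divided each cost irrevocably among the members of $W_j$. Let $W_{j+1}$ omit the member charged least so far, as in the load-balancing bound of [2]. Query $j$ raises the average charge in $W_j$ by $\varepsilon/|W_j|$, and the omission does not lower it. The last individual pays more than $\varepsilon\ln n$.

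### 6.3 Optimality

A *workload* is a sequence of monotone table-valued views $F_1,\dots,F_T$ over a finite set $U$, with parameters $\varepsilon_j>0$. Put $G_t(A)=\sum_{j\le t}\varepsilon_j\|F_j(A)\|$.

On population $D\subseteq U$, a *filter* successively chooses weighted tables $L_j\le F_j(D)$ and releases $\mathsf{Count}_{\varepsilon_j}(L_j)$ with fresh noise. Its choices may depend on $D$, the whole workload, secret coins and earlier answers. Its *volume* is $V_t=\sum_{j\le t}\varepsilon_j\|L_j\|$. The filter is

- *private* if its answers are an $\mathscr E$-differentially private function of $D$;
- *blind* if it ignores earlier answers, as ProPer's rule does;
- *$(D,t)$-lossless* if, with probability one, $L_j=F_j(D)$ for all $j\le t$.

**Theorem 6.2** (Exact optimality)**.** *Fix a workload, a population $D$ and a time $t$.*

*(i) If a private filter has $V_t\ge c$ with probability one, then $c\le\Phi(G_t,D)$.*

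*(ii) Every blind private filter has $\mathbb E[V_t]\le\Phi(G_t,D)$.*

*(iii) If the views are submodular, then CoPer with size gauges is a blind private filter with $V_t=\Phi(G_t,D)$. It is $(D,t)$-lossless whenever any private filter is.*

*Proof.* Choose an integer $N\ge\max_j\|F_j(U)\|$. For $\|X\|\le N$, integrating the Laplace density gives
$$\Pr[\mathsf{Count}_{\varepsilon_j}(X)=N]=\kappa_je^{\varepsilon_j\|X\|},\qquad\Pr[\mathsf{Count}_{\varepsilon_j}(X)=-1]=\kappa'_je^{-\varepsilon_j\|X\|},\tag{3}$$
where $\kappa_j,\kappa'_j>0$ do not depend on $X$.

Let $V_t^*(A)$ be the volume on population $A$ when every earlier answer is $N$. It is a function of the filter's coins. By (3), the first $t$ answers all equal $N$ with probability $\kappa_1\cdots\kappa_t\,\mathbb E[e^{V_t^*(A)}]$. Since $V_t^*(A)\le G_t(A)$, group privacy gives
$$\mathbb E\big[e^{V_t^*(D)}\big]\le e^{G_t(A)+\mathscr E(D\setminus A)}\qquad\text{for all }A\subseteq D.\tag{4}$$
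The least value of the right side is $e^{\Phi(G_t,D)}$.

The answers $N,\dots,N$ have positive probability for every value of the coins. So in (i) we have $V_t^*(D)\ge c$ almost surely, and (4) gives the claim. In (ii) we have $V_t=V_t^*(D)$, and Jensen's inequality applies.

The first sentence of (iii) follows from Theorem 5.1 and Proposition 6.1(iii). If some private filter is $(D,t)$-lossless, then (i) gives $G_t(D)\le\Phi(G_t,D)$. So $D$ is solvent, and Proposition 6.1(i) applies. □

The competing filter may be designed for one particular workload, population and time. CoPer matches all such filters at once, without seeing future queries.

### 6.4 Gaussian Noise

Let views take values in Euclidean spaces, scaled so that the noise has unit variance. A *quadratic gauge* for $F$ is a monotone submodular $g$ such that
$$\|F(A+r)-F(A)\|_2^2\le\mathscr E(r)\,\big(g(A+r)-g(A)\big)\qquad\text{for all }A,r.$$
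Write $\mathsf{act}_\theta$ and $\Phi_\theta$ for the notions of Definition 4.1 with budgets $\theta\mathscr E$. Replace [Query] by the rule that releases $L+\mathcal N(0,\mathrm{Id})$, where
$$L=\int_1^2\!\int_0^1F\big(\mathsf{act}_\theta(G+ug,D)\big)\,du\,d\theta,$$
and then adds $g$ to $G$.

**Theorem 6.3.** *Suppose that every query has a quadratic gauge, and that the client depends measurably on the answers. Take two input sequences that differ by adding or removing $r$. For every $\alpha>1$, the Rényi divergence of order $\alpha$ between the answers given in any fixed number of steps is at most $\frac32\alpha\,\mathscr E(r)^2$. If $D$ is solvent for $\sum_{j\le t}g_j$, then $L_j=F_j(D)$ for all $j\le t$.*

Appendix B contains the proof.

For a linear view $F(A)=\sum_{r\in A}q(r)$ and positive budgets, take $g(A)=\sum_{r\in A}\|q(r)\|_2^2/\mathscr E(r)$. Solvency then means $\sum_j\|q_j(r)\|_2^2\le\mathscr E(r)^2$ for each $r$. With the same privacy guarantee, the filter of [8] allows three times as much.

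For the views of §6.2 with unit budgets, the size is a quadratic gauge. There the filter of [8] answers three queries without loss, and CoPer answers all $n$.

### 6.5 Limitations

Submodularity says that individuals substitute for one another. In a join they complement one another, since a record needs two people at once. Any such effect defeats exact accounting.

**Theorem 6.4.** *Let $F$ be a monotone table-valued view over $U$ whose size is not submodular, and let $\mathscr E$ be positive on $U$. There is a workload, consisting of $F$ and three selections, for which no private filter is $(D,t)$-lossless for all pairs with $D$ solvent for $G_t$.*

*Proof.* Let $f(A)=\|F(A)\|$. There are a set $K$ and distinct $a,b\notin K$ such that, with $D=K+a+b$,
$$c=f(D)-f(K+a)-f(K+b)+f(K)>0.$$
Put $m_a=f(D)-f(K+b)$ and $m_b=f(D)-f(K+a)$. By monotonicity both are at least $c$. Choose $\varepsilon>0$ with $\varepsilon f(U)<\min_{r\in U}\mathscr E(r)$. The workload is:

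1. select $a$, with parameter $\mathscr E(a)-\varepsilon m_a$;
2. select $b$, with parameter $\mathscr E(b)-\varepsilon m_b$;
3. the view $F$, with parameter $\varepsilon$;
4. select $b$, with parameter $\varepsilon c$.

We claim that $D$ is solvent for $G_3$ and that $K+b$ is solvent for $G_4$. The selections alone are within the budgets of $a$ and $b$, and any member of $K$ can cover all of query 3. So only coalitions within $\{a,b\}$ need checking.

In $D$, under $G_3$, the coalitions $\{a\}$, $\{b\}$ and $\{a,b\}$ are responsible for $\mathscr E(a)$, $\mathscr E(b)$ and $\mathscr E(a)+\mathscr E(b)-\varepsilon c$. In $K+b$, under $G_4$, the coalition $\{b\}$ is responsible for $\mathscr E(b)$, because $f(K+b)-f(K)=m_b-c$. This proves the claim.

Suppose that a private filter is both $(D,3)$-lossless and $(K+b,4)$-lossless. We have $G_4(K+a)+\mathscr E(b)=G_3(D)$. So (4), with $t=4$ and $A=K+a$, forces $L_4=0$ almost surely on $D$ after the answers $N,N,N$.

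By (3), the ratio between the probabilities of $N,N,N,-1$ on $D$ and on $K+b$ is then
$$\exp\big(G_3(D)-G_3(K+b)+\varepsilon c\big)=\exp\big(\mathscr E(a)+\varepsilon c\big).$$
This violates the privacy of $a$. □

CoPer also needs more computation than ProPer. It stores the past gauges as expressions, and finds each active set by submodular minimisation, which takes polynomially many evaluations [20]. The breakpoints in (1) can be found by the line-intersection method of [7]. Each individual leaves at most once, so a whole run has at most $|D|$ breakpoints. We have not implemented the system, and the model excludes timing channels.

## 7. Related Work

We compare along three lines: individual accounting, Lipschitz extensions, and jointly owned records.

**Individual Accounting** Our client and trace models come from Ebadi, Sands and Schneider [5]. Feldman and Zrnic [8] developed individual filters for Rényi privacy, and Koskela, Tobaben and Honkela [14] did so for Gaussian privacy. Liu et al. [15] combine individual filters with target charging, whose cost is governed by the number of answers that land in a designated set. They deliberately make a person's relevance independent of the rest of the database, so that filtered neighbours remain neighbours. CoPer gives up this invariant.

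Wang [23] defines privacy loss relative to the actual database. Our results turn submodular bounds on such losses into a rule for dropping data. Filters that use realised answers [21] exploit a different source of savings.

**Lipschitz Extensions** For a fixed $G$, the function $\Phi(G,\cdot)$ is a Lipschitz extension of the kind used in [3, 12]. The closest work is that of Knop and Steinke [13]. By max-flow duality, their bounded-contribution distinct count is $\Phi$ for one distinct count with equal budgets. Raskhodnikova and Smith [19] obtain an offline extension of the degree list, stable in $\ell_1$, from flows. The contractive update policies of Gopi et al. [9] let users spend less on items that others already cover, within a single release of a set union.

Propositions 5.2–5.4 are standard facts. The new step is Lemma 5.5: the whole adaptive sequence of tables (1) is no more sensitive than the single number $\Phi$. Applying a one-query extension repeatedly would instead divide the budget among the queries.

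**Jointly Owned Records** Jain, Smith and Wagaman [11] and Aden-Ali et al. [1] bound contributions when each record needs two owners. They obtain approximate privacy, with slack in the degree bound. That is the complementary case, which we do not cover. The form of Theorem 6.4 is modelled on maximal-domain theorems for substitutes in economics [10].

## 8. Conclusion

Pure personalised privacy does not require a person's charge to be independent of other people's data. For queries with submodular gauges, budgets can be pooled with no change in the privacy bound. For noisy counts of submodular views, the resulting filter has the best possible guaranteed volume on every database.

**On the Scope of Optimality** Theorem 6.2 covers guaranteed volume for all filters, and expected volume for blind filters. It does not bound the typical volume of a filter that inspects earlier answers. Nor does it cover mechanisms that change the noise or reuse old answers. We claim no optimality for gauges other than size.

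**On Constants** We do not know the best constant in Theorem 6.3, or whether a different treatment of black-box queries can avoid the $\varepsilon^2/4$ overhead of Lemma 2.3.

## A. Proof of Main Lemma (5.5)

**Step 1: The runs use the same functions.** The traces contain the same answers, and the client does not see inputs. So it makes the same requests along both.

We claim that every set function stored along $\sigma$ is the restriction, to sets omitting $r$, of the corresponding function along $\sigma'$. This holds initially. [Input] preserves it, because $A\cap(J+r)=A\cap J$ for every set $J$ when $r\notin A$. [Assign] and the ledger update act on each $A$ separately, so they preserve it too.

We may therefore use one notation $F_t,g_t$ for the view and gauge of query $t$ in both runs, where $1\le t\le T$. Extend them to subsets of $D+r$ as in [Input]. For $s=t-1+u$ with $u\in[0,1]$, put
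$$G_s=\sum_{j<t}\pi_jg_j+u\pi_tg_t,\qquad A_s=\mathsf{act}(G_s,D),\qquad A'_s=\mathsf{act}(G_s,D+r).$$
Each $G_s$ is monotone and submodular, with $G_0=0$ and $G_T=G$.

**Step 2: Later arrivals do not matter.** Let $D_t\subseteq D$ be the population at query $t$ of $\sigma$. For $s\le t$, the objective defining $A_s$ is
$$G_s(A\cap D_t)+\mathscr E(D_t\setminus A)+\mathscr E\big((D\setminus D_t)\setminus A\big).$$
Its largest minimiser is $\mathsf{act}(G_s,D_t)\cup(D\setminus D_t)$. Also, $F_t(A)$ depends only on $A\cap D_t$. The same reasoning applies to $\sigma'$, so (1) becomes
$$L_t=\int_{t-1}^tF_t(A_s)\,ds,\qquad L'_t=\int_{t-1}^tF_t(A'_s)\,ds.$$

**Step 3: The differences telescope.** Proposition 5.2 gives $A_s\subseteq A'_s$. Put $M_s=\Phi(G_s,D+r)-\Phi(G_s,D)$. Then
$$\begin{aligned}
\pi_t\|L'_t-L_t\|&\le\pi_t\int_{t-1}^t\|F_t(A'_s)-F_t(A_s)\|\,ds&&\text{(triangle inequality)}\\
&\le\pi_t\int_{t-1}^t\big(g_t(A'_s)-g_t(A_s)\big)\,ds&&\text{(Definition 3.1)}\\
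&=M_t-M_{t-1}&&\text{(Proposition 5.4)}.
\end{aligned}$$
Since $M_0=0$, summing gives (2). For submodular views gauged by size, each difference $F_t(A'_s)-F_t(A_s)$ has non-negative entries, so both inequalities are equalities.

**Step 4: Probabilities.** Let $Q_t$ be the $t$-th primitive and $v_t$ its answer. Then
$$\Pr(\sigma)=\prod_t\Pr[Q_t(L_t)=v_t],\qquad\Pr(\sigma')=\prod_t\Pr[Q_t(L'_t)=v_t].$$
By Definition 2.2, each product is at most $\exp\big(\sum_t\pi_t\|L'_t-L_t\|\big)\le e^{M_T}$ times the other. □

## B. Proof of Theorem 6.3

Solvency for budgets $\mathscr E$ implies solvency for $\theta\mathscr E$ when $\theta\ge1$. The last claim of the theorem thus follows as in Proposition 6.1(i).

For privacy, fix a sequence of answers, and hence the client's requests. We first show that
$$\sum_t\|L'_t-L_t\|_2^2\le3\,\mathscr E(r)^2.\tag{5}$$
If the batch containing $r$ is not read, the sum is zero. Otherwise Steps 1 and 2 of Appendix A apply for each $\theta$, with all $\pi_t=1$. Write
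$$A=\mathsf{act}_\theta(G_s,D),\qquad A'=\mathsf{act}_\theta(G_s,D+r),\qquad M_s(\theta)=\Phi_\theta(G_s,D+r)-\Phi_\theta(G_s,D).$$
Propositions 5.2 and 5.3 give $A\subseteq A'$ and $0\le M_s(\theta)\le\theta\mathscr E(r)$.

Add the members of $A'\setminus A$ to $A$ one at a time. The triangle inequality, the quadratic gauge condition and Cauchy–Schwarz give
$$\|F_t(A')-F_t(A)\|_2\le\sqrt{\mathscr E(A'\setminus A)\,\big(g_t(A')-g_t(A)\big)}.$$
Integrate over $(s,\theta)\in[t-1,t]\times[1,2]$, and apply Cauchy–Schwarz again:
$$\|L'_t-L_t\|_2^2\le\iint\mathscr E(A'\setminus A)\;\cdot\iint\big(g_t(A')-g_t(A)\big).\tag{6}$$

To bound the first factor, fix $s$ and apply the argument of Proposition 5.4 in the variable $\theta$. At all but finitely many points,
$$\frac{d}{d\theta}M_s(\theta)=\mathscr E\big((D+r)\setminus A'\big)-\mathscr E(D\setminus A)=\mathscr E(r)-\mathscr E(A'\setminus A).$$
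Hence
$$\int_1^2\mathscr E(A'\setminus A)\,d\theta=\mathscr E(r)+M_s(1)-M_s(2)\le2\,\mathscr E(r).$$
By Proposition 5.4, the second factors in (6) sum over $t$ to $\int_1^2M_T(\theta)\,d\theta\le\frac32\mathscr E(r)$. This proves (5).

The remaining step is the Gaussian case of the composition argument of [8]. Let $p$ and $p'$ be the densities of the answers in the two runs. Completing the square in each Gaussian factor gives
$$p^\alpha(p')^{1-\alpha}=\exp\Big(\frac{\alpha(\alpha-1)}2\sum_t\|L'_t-L_t\|_2^2\Big)\,\tilde p.$$
Here $\tilde p$ is the probability density of the adaptive process whose $t$-th answer is Gaussian with unit covariance and mean $\alpha L_t+(1-\alpha)L'_t$. Integrating and using (5), we obtain
$$\frac1{\alpha-1}\ln\int p^\alpha(p')^{1-\alpha}\le\frac32\alpha\,\mathscr E(r)^2.$$
The left side is the Rényi divergence. Exchanging $p$ and $p'$ gives the other direction. □
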